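# On Symmetric Functions of Unbounded Minimal Fourier Degree over Five or More Letters

Claude

*Autonomous unpublished manuscript*

**Abstract**

It is conjectured that every non-linear symmetric Boolean function on $\{0,1\}^k$ has a nonzero Fourier coefficient of bounded positive degree. We show that the analogous statement on $\mathbb Z_q^k$ is false for every fixed $q\ge5$, including prime $q$. For all large $k$ there is a symmetric Boolean function on $\mathbb Z_q^k$, with no short period, whose Fourier coefficients of degrees $1$ to $\frac14\log_q k$ all vanish.

Our main theorem shows that such examples are abundant. For $q\ge5$ and $t=o(\log k/\log\log k)$, almost every symmetric function $\mathbb Z_q^k\to\mathbb Z_q$ can be changed on an $o(1)$ fraction of its inputs into a symmetric function that is exactly $t$-resilient. Alphabets of size $2$, $3$ and $4$ are not covered.

## 1 Introduction

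The low levels of the Fourier spectrum record what a few coordinates reveal about the value of a function. The *minimal Fourier degree* is the first positive level that carries a nonzero coefficient. For a symmetric function, the vanishing of a level is an exact linear relation among exponentially large integers, so one expects few levels to vanish without an evident reason.

Shpilka and Tal [ST10] proved that every non-linear symmetric $f:\{0,1\}^k\to\{0,1\}$ has minimal Fourier degree $O(k^{0.525})$. Their last section proposes a route to the bound $O(1)$ conjectured by Mossel, O'Donnell and Servedio [MOS04]. We ask whether symmetry alone could account for such an improvement. Does the constant bound survive when $\{0,1\}$ is replaced by a larger fixed alphabet $\mathbb Z_q$?

The role of parity is now played by $\mathrm{SUM}(x)=x_1+\dots+x_k \bmod q$. To exclude its relatives too, call a symmetric function *$d$-periodic* if it depends only on the letter counts modulo $d$. Symmetric affine functions are $q$-periodic. Composite alphabets have further easy examples. If $q$ is even, write each letter as a pair whose first entry is a bit, and add the parity of these bits to any symmetric Boolean function of the second entries. A prime alphabet has no such factorization, and it is the case of main interest.

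**Learning juntas.** A $k$-junta is a function of $n$ variables that depends on only $k$ of them. The algorithm of [MOS04] for symmetric juntas first tries to fit a linear function, and then searches the Fourier levels in increasing order. The minimal Fourier degree governs the exponent of $n$ in its running time.

### 1.1 Our results

Throughout, $q$ is fixed and $k\to\infty$. A function on $\mathbb Z_q^k$ is *$t$-null* if its Fourier coefficients of degrees $1,\dots,t$ vanish. A function $f:\mathbb Z_q^k\to\mathbb Z_q$ is *$t$-resilient* if its value stays uniformly distributed after any $t$ coordinates are fixed. The Boolean functions $\mathbf 1[f=i]$ are then $t$-null.

**Theorem 1.1.** *Let $q\ge5$ and $t=o(\log k/\log\log k)$. For all but a $k^{-\omega(1)}$ fraction of the symmetric functions $h:\mathbb Z_q^k\to\mathbb Z_q$, there is a symmetric $t$-resilient $f$ with $\Pr_x[f(x)\ne h(x)]=o(1)$. Here $x$ is uniform, and the $o(1)$ does not depend on $h$.*

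In particular, many Fourier levels can vanish exactly while the function shows no linear or periodic structure.

**Corollary 1.2.** *For $q,t$ as in Theorem 1.1 and all large $k$, there is a symmetric $t$-resilient $f$ that agrees with every affine function on a $1/q+o(1)$ fraction of the inputs. Moreover, the $t$-null Boolean function $\mathbf 1[f=0]$ has mean $1/q$, all its other Fourier coefficients are $o(1)$, and it has covariance $o(1)$ with every $d$-periodic Boolean function for $d\le k^{1/3}$.*

If the function may be close to SUM, a short argument reaches logarithmic order.

**Theorem 1.3.** *Let $q\ge5$ and let $k$ be large. For some $t\ge\frac14\log_qk$ there are a symmetric $t$-resilient $f$ and a value $i$ such that the $t$-null Boolean function $\mathbf 1[f=i]$ is not $d$-periodic for any $d\le k/(3q)$.*

Thus an upper bound of the kind proved in [ST10], if stated for all prime alphabets, cannot be improved below $\Omega(\log k)$. The binary conjecture itself remains open. We do not claim that $\log k$ is the right order for $q\ge5$.

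### 1.2 Proof technique

We modify SUM without changing the low moments of its level sets. The pigeonhole principle gives many $\{0,\pm1\}$ relations among these moments. The difficulty is that it does not control their signs, whereas a value can be removed only where it is present.

We therefore divide the work between two directions. In one direction we vary the counts of the letters $0,1,2$. There we solve the problem over the integers, with coefficients larger than $1$ but at most a small power of $k$. In the other direction we vary the counts of $2,\dots,q-1$. There, coincidences among subset sums let us imitate a large coefficient by many unit changes. The second direction has dimension $q-3$, and the coincidences require dimension at least two. This is why we need $q\ge5$.

For Theorem 1.3, one explicit relation and one sunflower suffice. For Theorem 1.1 we must work where all letter counts are of order $k$. The obvious integer relations there have coefficients $k^{\Theta(t)}$, far too large to imitate. Our main lemma (Lemma 5.2) rounds with coefficients $k^{o(1)}$ instead. It pushes the rounding errors toward inputs in which the letters $0$ and $1$ are rare, and uses Kummer's theorem to control the denominators.

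### 1.3 Related work

On the binary cube, upper bounds were proved in [MOS04, KLM+09, ST10]. For balanced functions, Sun and Wang [SW26] recently improved the bound of von zur Gathen and Roche [GR97] to $O(k^{1/3}\log^{2/3}k)$.

The known binary examples have constant order. Gopalakrishnan, Hoffman and Stinson [GHS93] found non-linear symmetric $1$-resilient functions, refuting a conjecture of Chor et al. [CGH+85]. There are $2$-resilient examples [GR97] and $3$-null examples [SM07]. The search in [SW26] found no non-linear $3$-resilient example for $k\le8192$. Over $GF(p)$, Cusick, Li and Stănică [CLS08] constructed non-linear balanced symmetric functions, which is the case $t=0$. We know of no earlier non-periodic examples of unbounded order over a fixed prime alphabet.

The use of sunflowers to obtain disjoint sets with equal sums is due to Erdős and Sárközy [ES92]. Our proof of Theorem 1.1 follows the philosophy of absorption [RRS06], and of first solving an integer relaxation, as in design theory [Kee14]. Kuperberg, Lovett and Peled [KLP17] gave a general existence theorem for exact moment conditions. It assumes transitive symmetry and bounded integer bases, which our multinomial weights do not provide.

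### 1.4 Organization

Section 2 sets up the moment conditions. Section 3 derives Corollary 1.2 from Theorem 1.1. Theorem 1.3 is proved in Section 4, and Theorem 1.1 in Section 5.

## 2 Preliminaries

Logarithms are binary unless a base is shown, and implied constants may depend on $q$. We assume that $k$ is large and that $1\le t\le\log k$. Put $\zeta=e^{2\pi i/q}$. The Fourier coefficient of $g$ at $\alpha\in\mathbb Z_q^k$ is $\mathbf E_x[g(x)\zeta^{-\alpha\cdot x}]$, and its degree is the number of nonzero entries of $\alpha$.

Besides the Chernoff–Hoeffding bounds, we use the following results.

**Theorem 2.1** (Kummer). *The exponent of a prime $p$ in $\binom xy$ is the number of powers $\pi$ of $p$ with $y\bmod\pi>x\bmod\pi$.*

**Theorem 2.2** ([BCW21], following [ALWZ21]). *There is a constant $C$ such that, for $M,b\ge2$, every family of at least $(CM\log b)^b$ sets of size $b$ contains $M$ sets whose pairwise intersections are all equal.*

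**Theorem 2.3** ([DR98]). *Throw balls independently into bins, and consider the indicators of the events "ball $b$ lands in bin $\beta$". Increasing Boolean functions of disjoint groups of these indicators are negatively associated. In particular, their sum obeys the Chernoff–Hoeffding bounds.*

### 2.1 Representations of symmetric functions

The *type* of $x$ is its vector of letter counts $(u_0,\dots,u_{q-1})$. We regard symmetric functions as functions of the type. Put $m=q-3\ge2$ and use the coordinates
$$a=(u_3,\dots,u_{q-1})\in\mathbb N^m,\qquad s=u_0+u_1,\qquad j=u_1 .$$
Write $r=r(a)=k-\sum_ia_i$ and $a!=\prod_i a_i!$. Then $0\le j\le s\le r$, and the number of inputs of a given type is
$$w(a,s,j)=\frac{k!}{a!\,r!}\binom rs\binom sj .$$
Fixing $a$ gives a *plane*, fixing $(a,s)$ gives a *line*, and fixing $(s,j)$ gives a *sheet*. On each line, SUM equals $j$ plus a constant.

**Definition 2.4.** *Real functions $G,G'$ on types are* equivalent, *written $G\sim G'$, if $\sum (G-G')\,wP=0$ for every polynomial $P(a,s,j)$ of degree at most $t$ in each variable.*

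Functions given on a subset of the types are extended by zero.

**Lemma 2.5.** *If $f$ is symmetric and $\mathbf 1[f=i]\sim\mathbf 1[\mathrm{SUM}=i]$ for every $i$, then $f$ is $t$-resilient.*

*Proof.* Given the type, the probability that $t$ specified coordinates take specified values is a product of falling factorials of the counts, divided by $k(k-1)\cdots(k-t+1)$. This is a polynomial of degree $t$. Hence $f$ and SUM have the same joint distribution with any $t$ coordinates, and SUM is $t$-resilient. □

On a line, $G\sim0$ means that $\sum_jG(j)\binom sjP(j)=0$ whenever $\deg P\le t$. This condition does not involve $a$. On a sheet, $G\sim0$ means that $\sum_aG(a)v_s(a)=0$, where
$$v_s(a)=\frac{1}{a!\,(r(a)-s)!}\,\big(a^\alpha\big)_{\alpha\in\{0,\dots,t\}^m}.$$
This condition does not involve $j$.

**Lemma 2.6.** *Let $Q=c+\{0,\dots,L-1\}^m$ be a cube in $\mathbb N^m$ with $L\ge\log k$, on which $r(a)\ge s$. The vectors $v_s(a)$, $a\in Q$, have at most $2^{L\log^{m+2}k}$ distinct subset sums.*

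*Proof.* Multiply the vectors by $(r(c)-s)!\prod_i(c_i+L-1)!$. Each entry becomes $a^\alpha$ times a product of $m(L-1)$ positive integers, each at most $k$. So each of the $(t+1)^m$ coordinates of a subset sum is an integer in $[0,k^{3mL}]$. □

## 3 Learning symmetric juntas over larger alphabets

*Proof of Corollary 1.2, assuming Theorem 1.1.* Let $\mathcal G$ consist of the characters, the indicators of level sets of affine functions, and the $d$-periodic Boolean functions with $d\le k^{1/3}$. Then $\log|\mathcal G|=O(k+k^{(q-1)/3})$.

Choose a symmetric $h$ uniformly at random, and let $p_u$ be the probability of the type $u$. For $G\in\mathcal G$,
$$\mathbf E_x\big[(\mathbf 1[h=i]-\tfrac1q)\,G\big]=\sum_up_u\,\mathbf E[G\mid u]\,\big(\mathbf 1[h(u)=i]-\tfrac1q\big).$$
The terms are independent with mean zero, and $\sum p_u^2\le\max p_u=O(k^{-(q-1)/2})$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all these sums have modulus at most $1/\log k$.

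Fix such an $h$ that also satisfies Theorem 1.1. Replacing $h$ by $f$ changes each sum by $o(1)$, which gives all the assertions. □

Now run the algorithm of [MOS04] over $\mathbb Z_q$ on a junta computing this $f$. No affine function fits it. No nonzero Fourier coefficient appears on levels $1,\dots,t$, so the search examines at least $\binom nt$ sets of variables. For $k=\lceil\log n\rceil$ and $t\to\infty$ this is superpolynomial in $n$. This conclusion concerns that algorithm only.

## 4 A logarithmic lower bound

We begin with a relation on a single line whose signs follow the values of SUM.

**Lemma 4.1.** *Let $t=2n$ and $s=qn+1$. There is an integer function $g\sim0$ on the line $\{0,\dots,s\}$ with $|g|\le q^{(q-2)t}$ that is positive for $j\equiv0\pmod q$, negative for $j\equiv1\pmod q$, and zero otherwise.*

*Proof.* Take
$$g(j)=(-1)^{j+qn}\prod_{c=2}^{q-1}q^{2n}\binom{(j-c)/q}{n}.$$
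The product is a polynomial in $j$ of degree $(q-2)n$. Since $(q-2)n+t<s$, we have $g\sim0$.

Each factor equals $q^n\prod_{i=0}^{n-1}(j-c-qi)/n!$, and this is an integer. Indeed, for $p\nmid q$ the $p$-part of $n!$ divides any product of $n$ consecutive terms of a progression with difference $q$. For $p\mid q$ it divides $q^n$. The size bound holds because $|\binom xn|\le1$ for $-1\le x\le n$.

The roots of the product are exactly the integers $j\in[0,s]$ with $j\not\equiv0,1\pmod q$. Each of $qi$ and $qi+1$ lies below $(q-2)(n-i)$ roots, which gives the signs. □

*Proof of Theorem 1.3.* Let $t$ be the largest even integer not exceeding $0.3\log_qk$. Take $s$ and $g$ from Lemma 4.1, and put $M=q^{(q-2)t}$. Then $M\le k^{0.3(m+1)}\le k^{m-1.1}$.

Let $L=\lfloor k/(2m)\rfloor$. Choose $c\in\mathbb Z_q$ and $Y\subseteq\{0,\dots,L-1\}^m$ such that $|Y|\ge L^m/q$ and $\mathrm{SUM}(a,s,j)=j+c$ for all $a\in Y$.

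Put $b=\lceil L\log^{m+2}k\rceil$. By Lemma 2.6, at least $(|Y|/2b)^b$ subsets of $Y$ of size $b$ have the same $v_s$-sum. Since $|Y|/2b=k^{m-1-o(1)}$, Theorem 2.2 applies. Removing the common intersection leaves disjoint nonempty sets $S_1,\dots,S_M$ with equal sums.

Start from SUM. For each $j$ and each $a\in S_1\cup\dots\cup S_{|g(j)|}$, interchange the values $c$ and $c+1$ at the type $(a,s,j)$. Call the result $f$. Then
$$\mathbf 1[f=c+1]-\mathbf 1[\mathrm{SUM}=c+1]=\sum_j\operatorname{sgn}g(j)\sum_{l\le|g(j)|}\mathbf 1_{S_l\times\{(s,j)\}}\ \sim\ \sum_jg(j)\mathbf 1_{S_1\times\{(s,j)\}}\ \sim\ 0 .$$
The first equivalence holds sheet by sheet, and the second line by line. For the value $c$ the difference is the negative of this one, and the other level sets are unchanged. By Lemma 2.5, $f$ is $t$-resilient.

Finally, let $d\le k/(3q)$. In a modified type, replace $qd$ occurrences of the letter $2$ by the letter $0$. This is possible because $u_2\ge k/2-s$. The new type is unmodified, and it has the same SUM and the same counts modulo $d$. Hence $\mathbf 1[f=c+1]$ is not $d$-periodic. □

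## 5 Almost every symmetric function is close to a resilient one

From now on $t=o(\log k/\log\log k)$. Put $R=\lceil\log^3k\rceil$, so that $R^{O(t)}=k^{o(1)}$.

### 5.1 Rounding in a plane

Consider a plane with $r\ge R^6$. Its line $s$ is *short* if $R\le s\le R^6$, and *long* if $s>R^6$. A prime power $\pi$ is *dangerous* if $\pi>R^5$ and $r\bmod\pi<2R$. The line $s$ is *regular* if $s\bmod\pi\ge2R$ for every dangerous $\pi$. Let
$$D(r)=\prod_{\substack{\pi=p^l\le R^5,\ l\ge1\\ r\bmod\pi<2t}}p^2 .$$

**Claim 5.1.** *Let $I$ be an interval of at least $R^5$ integers. For fixed $r$, at most $|I|/R$ values $s\in I$ are irregular. Also, the average of $\log D(r)$ over $r\in I$ is $o(\log k)$.*

*Proof.* A dangerous $\pi$ divides one of $r,r-1,\dots,r-2R+1$, so there are at most $2R\log k$ of them. Each excludes at most $4R|I|/R^5$ values of $s$. This proves the first assertion.

A given $\pi\le R^5$ contributes to $D(r)$ for at most a $4t/\pi$ fraction of $r\in I$. Mertens' estimate $\sum_{p^l\le x}(\log p)/p^l=O(\log x)$ bounds the average by $O(t\log R)$. □

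A set $S\subseteq[R,r]$ of lines is *admissible* if:

- it contains all short lines;
- each long $s\in S$ is regular;
- for each long $s\in S$, at least $t+1$ members of $S$ lie in $[s-s/\log^2k,\ s)$.

**Lemma 5.2.** *Let $S$ be admissible. Let $X$ be an integer function and $x$ a real function, both supported on the lines of $S$, with $X\sim x$ and $|x|\le1$. Then $X$ is equivalent to an integer function supported on these lines and bounded by $D(r)R^{6t+20}$.*

We prove this in Section 5.4. To verify its hypothesis, call a function on a line *flat* if it is equivalent to a real function on the same line that is bounded by $k^{-1/10}$. The next lemma is proved in Appendix A.

**Lemma 5.3.** *Let $i\in\mathbb Z_q$. If $s\ge R$, then $j\mapsto\mathbf 1[j\equiv i]-1/q$ is flat. If $s\ge\sqrt k$ and $\xi_0,\dots,\xi_s$ are independent and uniform in $\mathbb Z_q$, then $j\mapsto\mathbf 1[\xi_j=i]-1/q$ is flat with probability $1-k^{-\omega(1)}$.*

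### 5.2 Switches in a sheet

Fix $s$ and a cube $Q$ of side $L$ as in Lemma 2.6. For $W\subseteq Q$ and a coloring $\xi:W\to\mathbb Z_q$, let
$$\sigma(\xi)=\Big(\sum_{b:\ \xi(b)=i}v_s(b)\Big)_{i\in\mathbb Z_q}.$$
For $i\ne i'$, the colored set is an *$(a,i,i')$-switch* if some recoloring of it adds $v_s(a)$ to entry $i$ of $\sigma$, subtracts $v_s(a)$ from entry $i'$, and leaves the other entries unchanged. A switch remains a switch when colored points are added.

A *$\delta$-random subset* contains each point independently with probability $\delta$. We say that $a\in Y$ is *$\delta$-supported in $Y$* if, for each pair $i\ne i'$, a uniformly colored $\delta$-random subset of $Y$ is an $(a,i,i')$-switch with probability at least $1/2$.

**Lemma 5.4.** *Remove points from a subset of $Q$ one at a time, in any order. At most $2q^3\delta^{-1}L\log^{m+2}k$ of these steps remove a point that is not $\delta$-supported in the current set.*

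*Proof.* Let $H(W)$ be the entropy of $\sigma(\xi)$ for a uniform coloring of $W$. Let $\Phi(Y)$ be the mean of $H(W)$ over $\delta$-random subsets $W$ of $Y$. Lemma 2.6 gives $0\le\Phi\le qL\log^{m+2}k$. For $a\in Y$,
$$\Phi(Y)-\Phi(Y\setminus\{a\})=\delta\,\mathbf E_W\big[H(W\cup\{a\})-H(W)\big],$$
where $W$ is now $\delta$-random in $Y\setminus\{a\}$. The bracket is the mutual information between $\xi(a)$ and $\sigma(\xi)$, for a uniform coloring $\xi$ of $W\cup\{a\}$. So no removal increases $\Phi$.

Suppose that the pair $(i,i')$ shows $a$ to be unsupported. Let $p_W$ be the probability that a uniform coloring of $W$ is not an $(a,i,i')$-switch. Then $\mathbf E\,p_W\ge1/2$.

If $\xi(a)=i$ and $\xi|_W$ is not a switch, then the value of $\sigma(\xi)$ excludes $\xi(a)=i'$. Thus the mutual information is at least
$$\frac{p_W}{q}\log\frac q{q-1}\ge\frac{p_W}{q^2}.$$
Removing $a$ therefore lowers $\Phi$ by at least $\delta/(2q^2)$. □

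### 5.3 Proof of Theorem 1.1

Set
$$N=\lfloor k^{1/(400q^2)}\rfloor,\qquad\delta_0=N^{-3},\qquad\delta_1=N^{-4m-1}.$$
Tile $\mathbb N^m$ with cubes of side $N^{4m+2}$, called *boxes*. Tile each box with cubes of side $N^4$, called *cells*. A box $B$ has $|B|\le k^{1/100}$ points.

A type is *central* if all its counts are within $k^{2/3}$ of $k/q$. A uniform input has central type with probability $1-o(1)$. We use only the boxes that contain the $a$-coordinate of a central type. In these boxes $r(a)=(3/q+o(1))k$.

Let $s_0=R^6$ and $s_l=s_{l-1}+\lfloor s_{l-1}/(2\log^2k)\rfloor$, stopping at the first $s_J\ge2.5k/q$. The intervals $(s_{l-1},s_l]$ are the *windows*. Each has at least $R^5$ elements. Also $J=O(\log^3k)$, and $s_J<r(a)$ in our boxes.

**Step 1: selecting lines.** In a box $B$, declare the line $(a,s)$ *active* if $D(r(a))\le\sqrt N$, $R\le s\le s_J$, and the line is short or regular. Let $Y_s$ be the current set of $a\in B$ for which $(a,s)$ is active. Apply the following rules until neither applies.

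1. Deactivate $(a,s)$ if $a$ is not $\delta_1$-supported in $Y_s$, or is not $\delta_0$-supported in the intersection of $Y_s$ with its cell.
2. Deactivate a whole plane if Rule 1 has removed one of its short lines, or more than a quarter of the lines in one of its windows.

By Lemma 5.4 and $m\ge2$, the number of applications of Rule 1 for a given $s$ is at most
$$2q^3\log^{m+2}k\,\big(N^{8m+3}+|B|N^{7-4m}\big)\le\eta|B|,\qquad\text{where }\eta=\frac{4q^3\log^{m+2}k}{N}.$$
So Rule 2 removes at most $(R^6+4J)\eta|B|=o(|B|)$ planes.

In a surviving plane, all short lines are active. By Claim 5.1, so is at least half of each window. A long line therefore finds the $t+1$ predecessors that it needs in the preceding window, or among the last short lines. Hence the active lines of a surviving plane form an admissible set.

To estimate probabilities, partition the types into *blocks* $B\times I\times\{j\}$, where $I$ consists of $R^5$ consecutive values of $s$. On a block containing a central type, $w$ varies by a factor of at most
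$$\big(1+O(k^{-1/3})\big)^{O(k^{1/100})}\le2. \tag{1}$$
In such a block, the fraction of types on inactive lines is $o(1)$. This follows from Claim 5.1, Markov's inequality for $\log D$, and the bounds on the two rules. So a uniform input lies on an active line with $s\ge\sqrt k$ with probability $1-o(1)$.

**Step 2: selecting hubs.** In each box we choose a set $T$ of points, called *hubs*, such that:

- each cell contains at most $N$ hubs;
- for every active line $(a,s)$ there is a representation
$$v_s(a)=\sum_{b\in T\cap Y_s}\epsilon_{a,b,s}\,v_s(b),\qquad\epsilon_{a,b,s}\in\{0,\pm1\}. \tag{2}$$

Take the union of $N$ independent $\delta_1$-random subsets of $B$. The number of hubs in a cell is binomial with mean at most $1$, so it exceeds $N$ with probability at most $1/N!$. A switch for $a$ yields a representation (2). Each of the $N$ subsets therefore supplies one with probability at least $1/2$. A union bound shows that a suitable $T$ exists.

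Neither the active lines nor the hubs depend on $h$.

**Step 3: inserting the random function.** Choose $h$ uniformly at random, and define $f_1$ as follows.

- On active lines with $s\ge\sqrt k$, let $f_1=h$.
- On active lines with $s<\sqrt k$, let $f_1(a,s,j)=j+c_{a,s}$, with independent uniform $c_{a,s}\in\mathbb Z_q$.
- Elsewhere, let $f_1=\mathrm{SUM}$.

Also split each cell into $N^3$ *parts*, by assigning its points independently and uniformly. With probability $1-k^{-\omega(1)}$, all of the following hold.

(a) On every active line and for every $i$, both $\mathbf 1[f_1=i]-1/q$ and $\mathbf 1[\mathrm{SUM}=i]-1/q$ are flat.

(b) Every part contains at most a $2N^{-3}$ fraction of its cell.

(c) For every active $(a,s)$, every $j$ and every $i\ne i'$, the cell of $a$ has at least $N^2$ parts $W$ such that $W\cap Y_s$, colored by $f_1(\cdot,s,j)$, is an $(a,i,i')$-switch.

Property (a) follows from Lemma 5.3, and (b) from Chernoff's bound. For (c), the colors $f_1(b,s,j)$, $b\in Y_s$, are independent and uniform. Since $a$ is $\delta_0$-supported, each part is a switch with probability at least $1/2$. Apply Theorem 2.3 with one bin for each pair (part, color). The probability of having fewer than $N^2$ switches is $e^{-\Omega(N^3)}$. In total there are only $k^{O(1)}$ conditions.

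Thus, for all but a $k^{-\omega(1)}$ fraction of $h$, the auxiliary choices can be fixed so that (a)–(c) hold.

**Step 4: reducing the error.** Fix a box $B$ and a value $i\ne0$. Let $E_i$ be the restriction of $\mathbf 1[f_1=i]-\mathbf 1[\mathrm{SUM}=i]$ to $a\in B$. It is supported on active lines. For $b\in T\cap Y_s$, put
$$X_i(b,s,j)=\sum_{a\in Y_s}\epsilon_{a,b,s}E_i(a,s,j).$$
By (2), $X_i\sim E_i$ sheet by sheet.

By (a), each line of $X_i$ is a signed sum of at most $2|B|$ flat functions. It is therefore equivalent to a function on that line bounded by $2|B|k^{-1/10}\le1$. Apply Lemma 5.2 in each surviving hub plane. We obtain an integer function $X_i'\sim E_i$, supported on the active lines of hubs, with
$$|X_i'|\le\sqrt N\,R^{6t+20}\le N/q .$$

**Step 5: absorbing the error.** Fix a sheet $(s,j)$ and a cell. For each hub $b$ in the cell and each $i\ne0$, request $|X_i'(b,s,j)|$ switches. They are $(b,0,i)$-switches if $X_i'(b,s,j)>0$, and $(b,i,0)$-switches otherwise.

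There are fewer than $N^2$ requests. By (c), we can assign distinct parts to them greedily. Perform the corresponding recolorings on this sheet. Doing so for all sheets and cells turns $f_1$ into a symmetric function $f$.

In each box and for each $i\ne0$, the change in the indicator of $i$ is equivalent to $-X_i'$, and hence to $-E_i$. So $\mathbf 1[f=i]\sim\mathbf 1[\mathrm{SUM}=i]$ for $i\ne0$. The same holds for $i=0$, because the indicators sum to $1$. By Lemma 2.5, $f$ is $t$-resilient.

By (b), we recolored at most a $2/N$ fraction of each cell on each sheet. By (1), $\Pr[f\ne f_1]=o(1)$. Step 1 gives $\Pr[f_1\ne h]=o(1)$. □

### 5.4 Proof of Lemma 5.2

We work in one plane and write $D=D(r)$. After rescaling, $w(s,j)=\binom rs\binom sj$. Let $\mathbf e_{s,j}$ be the indicator of a point. Any interpolation formula $P(s,j)=\sum\lambda_{s',j'}P(s',j')$ that is valid for degree at most $t$ in each variable gives
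$$\mathbf e_{s,j}\sim\sum\lambda_{s',j'}\frac{w(s,j)}{w(s',j')}\,\mathbf e_{s',j'}. \tag{3}$$
We use this twice: once to control denominators, and once to control size.

**Claim 5.5.** *If $s$ is long and regular, then $D\,\mathbf e_{s,j}$ is equivalent to an integer function on the short lines.*

*Proof.* Fix a prime $p$. Let $\rho$ be the largest power of $p$ not exceeding $R^5$, possibly $\rho=1$. Choose $s^*\equiv r\pmod\rho$ with $R+t\le s^*<R+t+\rho$. Interpolate on the grid $s^*-t\le s'\le s^*$, $0\le j'\le t$, which lies on short lines. The nodes are consecutive integers, so the coefficients $\lambda_{s',j'}$ are integers.

Using Theorem 2.1, we count the powers $\pi$ of $p$ that contribute to $\binom r{s'}\binom{s'}{j'}$.

- Suppose $\pi\le\rho$ and $r\bmod\pi\ge2t$. Then $t\le s'\bmod\pi\le r\bmod\pi$, so $\pi$ contributes to neither factor.
- Suppose $\pi\le\rho$ and $r\bmod\pi<2t$. Then $\pi$ contributes at most twice, and it supplies a factor $p^2$ to $D$.
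- Suppose $\pi>\rho$. Then $\pi\ge2\rho$ and $\pi>R^5$, so $s^*<\pi$, and $\pi$ does not contribute to $\binom{s'}{j'}$. If it contributes to $\binom r{s'}$, then $r\bmod\pi<s^*$. These two numbers are congruent modulo $\rho$, so $r\bmod\pi\le s^*-\rho<2R$. Thus $\pi$ is dangerous, and by regularity it also contributes to $\binom rs$.

Hence, after multiplying (3) by $D$, no denominator is divisible by $p$. The integers $n$ for which $nD\,\mathbf e_{s,j}$ is equivalent to an integer function on the short lines form an ideal. This ideal lies in no $p\mathbb Z$, so it contains $1$. □

Call $(s,j)$ an *outer* point if $j\notin[s/3,2s/3]$. Put $\varepsilon=2^{-R/20}$.

**Claim 5.6.** *Let $(s,j)$ be outer, with $s\ge R$. Then $\mathbf e_{s,j}$ is equivalent to a function bounded by $\varepsilon$ on the same line. It is also equivalent to a function bounded by $\varepsilon$ on any $t+1$ given lines in $[s-s/\log^2k,\ s)$.*

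*Proof.* On each target line $s'$, use the nodes $j'=\lfloor s'/2\rfloor,\dots,\lfloor s'/2\rfloor+t$. Lagrange interpolation gives $|\lambda_{s',j'}|\le k^{2t}=2^{o(s)}$. Also
$$\binom rs\Big/\binom r{s'}\le k^{s-s'}=2^{o(s)},\qquad\binom sj\le2^{0.92s},\qquad\binom{s'}{j'}\ge2^{s-o(s)}.$$
So the coefficients in (3) have modulus at most $2^{-s/20}\le\varepsilon$. □

*Proof of Lemma 5.2.* **The long lines.** We modify $x$ within its equivalence class until $x-X\in D\mathbb Z$ on every long line. Process the long lines of $S$ in decreasing order.

On the line $s$, first take the points $j\in[s/3,2s/3]$ in decreasing order. The function
$$j-i\ \longmapsto\ (-1)^i\binom{t+1}i\binom sj\Big/\binom s{j-i},\qquad0\le i\le t+1,$$
is equivalent to zero and equals $1$ at $j$. Its value at $j-i$ has modulus at most $3^i\binom{t+1}i$. Subtract the multiple of it, with coefficient in $[0,D)$, that corrects the value at $j$. These steps change each entry by at most $4^{t+1}D$ in total.

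Next correct each outer point of the line by subtracting a number in $[0,D)$. Compensate on $t+1$ lower lines of $S$, using admissibility and Claim 5.6. Over the whole process, these compensations change each entry by at most $k^2D\varepsilon\le D$.

No corrected entry is touched again. At the end, write $x=x_{\rm long}+x_{\rm short}$. Then $x_{\rm long}$ is integral, $|x_{\rm long}|\le4^{t+2}D$, and $|x_{\rm short}|\le1+D$. The function $X-x_{\rm long}$ is integral, and it is divisible by $D$ on the long lines. By Claim 5.5, there is an integer function $Z$ on the short lines with
$$Z\sim X-x_{\rm long}\sim x_{\rm short}.$$

**The short lines.** Let $K$ be the space of real functions on the short lines that are equivalent to zero. We show that $K$ is spanned by integer functions bounded by $R^{6t+7}$.

For $0\le b\le n-t-1$, define
$$\gamma_{n,b}(b+i)=(-1)^i\binom{b+i}i\binom{n-b-i}{t+1-i},\qquad0\le i\le t+1 .$$
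These entries have modulus at most $n^{t+1}$. The product $\binom n{b+i}\gamma_{n,b}(b+i)$ is proportional to $(-1)^i\binom{t+1}i$. This gives two kinds of elements of $K$:

- *line relations*, which are the functions $\gamma_{s,b}$ on a short line $s$;
- *cross relations*, which fix $j\le t$ and place $\gamma_{r-j,b}$, in the variable $s-j$, across $t+2$ consecutive short lines. Here we use that $w(s,j)=\binom rj\binom{r-j}{s-j}$.

Suppose that $\varphi$ is orthogonal to all these relations. Then $\varphi/w$ has degree at most $t$ in $j$ on each line, and degree at most $t$ in $s$ for each $j\le t$. So it is a polynomial of degree at most $t$ in each variable, and $\varphi\perp K$. Hence the relations span $K$. Likewise, the line relations span the elements of $K$ supported on any one line.

The line relations are bounded by $R^{6t+6}$. A cross relation has entries of modulus at most $k^{t+1}$, at outer points, with one entry on each line that it meets. By Claim 5.6, it is the sum of a function bounded by $k^{t+1}\varepsilon\le1$ and a real combination of line relations. Subtract the integer parts of the coefficients of that combination. What remains is an integer element of $K$ bounded by
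$$1+(t+2)R^{6t+6}\le R^{6t+7}.$$
Replacing each cross relation in this way does not change the total span.

Choose a basis $z_1,\dots,z_d$ of $K$ from these functions, and note that $d\le R^{12}$. Write $Z-x_{\rm short}=\sum c_lz_l$. Then
$$x_{\rm long}+Z-\sum_l\lfloor c_l\rfloor z_l$$
is integral, supported on the lines of $S$, and equivalent to $X$. It is bounded by $4^{t+2}D$ on the long lines and by $1+D+R^{6t+19}$ on the short lines. Both bounds are at most $DR^{6t+20}$. □

## A Proof of Lemma 5.3

Let $\mu$ be the distribution $\mathrm{Bin}(s,1/2)$. Let $\Pi$ be the orthogonal projection in $L^2(\mu)$ onto the polynomials of degree at most $t$. Such a polynomial $P$, evaluated at the Hamming weight, has degree at most $t$ on $\{0,1\}^s$. Hence $\|P\|_2\le e^t\|P\|_1$ [OD14, Theorem 9.22].

For any function $y$ on the line, it follows that $|\mathbf E_\mu[yP]|\le e^t\|\Pi y\|_2\|P\|_1$. By the Hahn–Banach theorem, $y$ is equivalent to a function bounded by $e^t\|\Pi y\|_2$. Since $e^t=k^{o(1)}$, it suffices to show that $\|\Pi y\|_2\le k^{-1/9}$.

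In the periodic case, $y(j)=\sum_{l=1}^{q-1}c_l\zeta^{lj}$ with $|c_l|\le1$. On $\{0,1\}^s$, every Fourier coefficient of $\zeta^{l|z|}$ of degree at most $t$ has modulus at most $\cos(\pi/q)^{s-t}$. Therefore
$$\|\Pi y\|_2\le q(k+1)^t\cos(\pi/q)^{s-t}=2^{-\Omega(R)} .$$

In the random case, let $P_0,\dots,P_t$ be orthonormal polynomials for $\mu$. For each $l$,
$$\sum_j\mu(j)^2P_l(j)^2\le\max_j\mu(j)\le s^{-1/2}\le k^{-1/4}.$$
By Hoeffding's inequality, with probability $1-k^{-\omega(1)}$ we have $|\mathbf E_\mu[yP_l]|\le k^{-1/8}\log k$ for all $l$. Then $\|\Pi y\|_2\le\sqrt{t+1}\,k^{-1/8}\log k\le k^{-1/9}$. □
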